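\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the siphon criterion for Adversary Robust Consensus
with joint-agent interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angeli and Manfredi proved that, in a continuous-time network assembled from
joint-agent interactions, the healthy agents reach consensus whatever bounded
signals the faulty ones broadcast, provided the siphons of an associated Petri
Net satisfy a condition called robust consensuability. We give a short,
elementary proof, which follows one affine function backwards in time near one
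limit point of the solution. Of the equations it uses only continuity and a
sign rule that all such networks obey. An example shows that cooperativity
cannot replace this rule.
\end{abstract}

\section{Introduction and motivations}

The analysis of a consensus protocol usually starts from the fact that the
largest state never increases and the smallest never decreases; see for instance
\cite{moreau}. The difficulty is to show that the gap between them closes. This
is harder when some agents are faulty or malicious, since they may hold up the
top of the network at some times and the bottom at others.

Adversary Robust Consensus Protocols (ARC-P), in which each agent discards the
most extreme values it receives, were introduced in \cite{lk} and studied on
general graphs in \cite{lzsk1,lzsk2}. The convergence proof in \cite{lzsk2}
follows sets of nearly extreme agents through successive time windows, using
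exponential estimates and geometrically shrinking thresholds.

Joint-agent interactions \cite{petri} are a more flexible filter: an agent
responds to a group of neighbours only when all its members pull the same way.
Angeli and Manfredi \cite[Theorem 1]{am} proved that a network assembled from
such interactions withstands faulty agents if its Petri Net satisfies
\emph{robust consensuability}, and they later treated Byzantine agents
\cite{byz}. The proof in \cite{am} applies Nagumo's theorem, embeds the dynamics
in a convexified Lipschitz differential inclusion, and selects a solution of the
inclusion inside an $\omega$-limit set. It then shows that the sets of extreme
agents along this solution shrink and stabilize, and compares minimal switches
for them. (All numbering and comparisons refer to the arXiv version of
\cite{am}; we have not examined the proofs in the journal version or in
\cite{byz}.)

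This note proves the same theorem without any of those steps. The idea can be
seen in the five-agent network of \cite{am},
\begin{equation}\label{five}
\dot x_i=\sum_{I\subset\{1,\dots,5\}\setminus\{i\},\ |I|=3} f_{I\to i}(x),
\end{equation}
where
\begin{equation}\label{maxmin}
f_{I\to i}(x)=\max_{j\in I}\min\{x_j-x_i,0\}+\min_{j\in I}\max\{x_j-x_i,0\}.
\end{equation}
Let agents $4$ and $5$ be faulty, and let $(x_1,x_2,x_3)=(0,0,1)$. The faulty
agents can freeze agent $3$ by both staying at or above $1$. They can freeze
agents $1$ and $2$ if one of them stays at or below $0$. They cannot do both at
once, so $V=x_1+x_2+(1-x_3)$ is strictly increasing in every case. Since $V=0$
at this state, a solution passing very close to it had $V$ negative, by a
definite amount, a moment earlier. This cannot keep happening if the range of
the healthy values tends to $[0,1]$.

The backward step is borrowed from chemical reaction network theory. Anderson
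\cite[Theorem 2.5]{anderson} used it, for a single coordinate, to reprove the
result of \cite{ads} that the species vanishing at an $\omega$-limit point form
a siphon. The ideas of viewing the extreme agents as controlled siphons, and of
playing a top agent against a bottom one, come from \cite{am}. What we add is to
read the switches directly from the current faulty values and to sum over
\emph{all} extreme agents. This gives one function that works for every input,
so that Anderson's estimate applies to the original solution.

\section{Problem formulation}

Let $\cN=\{1,\dots,n\}$ be the set of agents and consider
\begin{equation}\label{net}
\dot x=f(x),
\end{equation}
with $f:\R^n\to\R^n$ continuous. Split $\cN$ into a set $F$ of \emph{faulty}
agents and a non-empty set $H$ of \emph{healthy} agents. The faulty states act
as an input to the healthy ones:
\begin{equation}\label{proj}
\dot x_H=f_H(x_H,x_F).
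\end{equation}
Solutions of \eqref{proj} start at $t=0$, are locally absolutely continuous,
satisfy the equation almost everywhere, and are continued as far as possible.
They need not be unique.

\begin{definition}
The network achieves \emph{robust consensus} against $F$ if, for every bounded
measurable input $x_F(\cdot)$, every solution of \eqref{proj} exists for all
$t\ge0$ and tends to $c\one_H$ for some $c\in\R$.
\end{definition}

Here $\one$ is the vector of ones. We write $e_I$ for the indicator vector of
$I\subset\cN$.

\begin{definition}[\cite{petri,am}]
A non-empty group $I\subset\cN\setminus\{i\}$ \emph{jointly influences} $i$,
written $I\to i$, if $f_i(c\one+se_I)$ has the sign of $s$ for all $c\in\R$ and
$s\neq0$. We denote by $\cI_i$ the family of inclusion-minimal groups with this
property.
\end{definition}

In \cite{am} this is phrased with a positive definite lower bound $\rho(|s|)$ on
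compact sets. For continuous $f$ the two formulations agree, by compactness.

\section{Relevant Petri Net background}

The Petri Net $N$ of the network has a place for each agent and a transition for
each pair $(I,i)$ with $I\in\cI_i$. Arcs lead from the places in $I$ to this
transition, and from the transition to $i$. We state the notions we need
directly in terms of the families $\cI_i$.

\begin{definition}[\cite{am}]
A non-empty set $S\subset\cN$ is a \emph{controlled siphon} with \emph{switch}
$F'\subset F$ if
\[
I\cap(S\cup F')\neq\emptyset\qquad\text{for all } i\in S,\ I\in\cI_i .
\]
It is a \emph{siphon} if this holds with $F'=\emptyset$.
\end{definition}

\begin{definition}[\cite{am}]\label{rc}
The net $N$ satisfies \emph{robust consensuability} with respect to $F$ if $H$
is a siphon and there are no two disjoint controlled siphons $S_1,S_2\subset H$
with disjoint switches $F_1,F_2\subset F$.
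\end{definition}

Definition 5 of \cite{am} does not explicitly confine $S_1$ and $S_2$ to $H$.
Doing so can only weaken the hypothesis.

\section{Main result and proofs}\label{main}

The networks of \cite[Section 4, equation (10)]{am} are assembled from their
interactions as
\begin{equation}\label{structure}
f_i(x)=G_i\big((f_{I\to i}(x))_{I\in\cI_i}\big).
\end{equation}
Each $G_i$ is continuous and non-decreasing, vanishes at the origin, and is
strictly increasing there in each argument. Say that, at the state $x$, a group
$I$ is \emph{above} $i$ if $x_j>x_i$ for all $j\in I$, and \emph{below} $i$ if
$x_j<x_i$ for all $j\in I$. The term $f_{I\to i}$ may be \eqref{maxmin}, or any
other continuous function that is positive exactly when $I$ is above $i$ and
negative exactly when $I$ is below $i$.

We use only the following consequence of \eqref{structure}, valid for all $i$
and $x$.
\begin{quote}
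\textbf{Sign rule.} If no group of $\cI_i$ is above $i$, then $f_i(x)\le0$,
strictly if some group of $\cI_i$ is below $i$. If no group of $\cI_i$ is below
$i$, then $f_i(x)\ge0$, strictly if some group of $\cI_i$ is above $i$.
\end{quote}
Indeed, in the first case all arguments of $G_i$ are non-positive, so
$f_i(x)\le G_i(0)=0$. If one of them is negative, raising the others to zero
bounds $f_i(x)$ from above by a negative value of $G_i$. The second case is
symmetric.

\begin{theorem}\label{thm}
Let $f$ be continuous and obey the sign rule, as every network \eqref{structure}
does. If its Petri Net satisfies robust consensuability with respect to $F$,
then the network achieves robust consensus against $F$.
\end{theorem}

This contains Theorem 1 of \cite{am}, read with the structure
\eqref{structure}. The wording of that theorem mentions only a cooperative
network, but \eqref{structure} is introduced just before it and is assumed in
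the lemma on which its proof rests. Section~\ref{examples} shows that the
statement is false if the structure is simply dropped. We do not need the
Lipschitz continuity, cooperativity or continuity of inputs assumed in
\cite{am}.

The Petri Net enters only through a lemma about a single state.

\begin{lemma}\label{lem}
Assume the hypotheses of Theorem~\ref{thm}. Let $z\in\R^H$ have smallest entry
$a$ and largest entry $b$, and put $A=\{h\in H:z_h=a\}$ and
$B=\{h\in H:z_h=b\}$. Then, for every $u\in\R^F$,
\begin{equation}\label{inward}
f_h(z,u)\ge0\quad(h\in A),\qquad f_h(z,u)\le0\quad(h\in B),
\end{equation}
and if $a<b$ at least one of these inequalities is strict.
\end{lemma}

\begin{proof}
Since $H$ is a siphon, every group in $\cI_h$, $h\in H$, has a healthy member.
So no such group is below $h$ when $h\in A$, or above $h$ when $h\in B$. The
sign rule gives \eqref{inward}.

Suppose that $a<b$ and that equality holds throughout \eqref{inward}. For
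$h\in B$, the strict part of the sign rule shows that no group of $\cI_h$ is
below $h$; that is, each has a member of value at least $b$. Thus $B$ is a
controlled siphon with switch $\{j\in F:u_j\ge b\}$. Likewise $A$ is a
controlled siphon with switch $\{j\in F:u_j\le a\}$. As $a<b$, the siphons are
disjoint and so are the switches, contrary to Definition~\ref{rc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $x_F(\cdot)$ take values in a compact set $K$, and let $x_H(\cdot)$ solve
\eqref{proj}. The functions $m(t)=\min_{h\in H}x_h(t)$ and
$M(t)=\max_{h\in H}x_h(t)$ are locally absolutely continuous. At almost every
$t>0$, $M$ is differentiable and \eqref{proj} holds. If $h$ attains the maximum
at such a $t$, then $M-x_h$ has a minimum at $t$, so
$\dot M(t)=\dot x_h(t)\le0$ by \eqref{inward}. Hence $M$ is non-increasing, and
likewise $m$ is non-decreasing. The solution is therefore bounded, exists for
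all $t\ge0$, and has speed $|\dot x_H|\le C$ for some $C>0$. Moreover
$m(t)\to a$ and $M(t)\to b$ for some $a\le b$. We must show that $a=b$.

Suppose $a<b$, and choose $t_k\to\infty$ such that $x_H(t_k)$ converges, say to
$z$. The extreme entries of $z$ are $a$ and $b$. With $A$ and $B$ as in
Lemma~\ref{lem}, put
\[
V(y)=\sum_{h\in A}(y_h-a)+\sum_{h\in B}(b-y_h),\qquad
W(y,u)=\sum_{h\in A}f_h(y,u)-\sum_{h\in B}f_h(y,u).
\]
Then $V(z)=0$, the derivative of $V(x_H(t))$ is $W(x_H(t),x_F(t))$ almost
everywhere, and
\begin{equation}\label{lower}
V(x_H(t))\ \ge\ |A|\,(m(t)-a)+|B|\,(b-M(t))\ \longrightarrow\ 0
\qquad(t\to\infty).
\end{equation}
By Lemma~\ref{lem}, the continuous function $W$ is positive on the compact set
$\{z\}\times K$. So there are $r,\delta>0$ such that $W(y,u)\ge\delta$ whenever
$|y-z|\le2r$ and $u\in K$. Let $\tau=r/C$. For large $k$ we have $t_k\ge\tau$
and $|x_H(t_k)-z|\le r$, so the solution is within $2r$ of $z$ throughout
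$[t_k-\tau,t_k]$. Integrating over this interval,
\[
V(x_H(t_k-\tau))\ \le\ V(x_H(t_k))-\delta\tau\ \longrightarrow\ -\delta\tau<0
\qquad(k\to\infty),
\]
which contradicts \eqref{lower}.
\end{proof}

The direction of time accounts for the brevity. Going forward from $z$, one
learns only that some agent leaves an extreme level, and one must then track
those that remain. Going backward, some agent is at once outside $[a,b]$ by a
fixed margin.

\section{Examples}\label{examples}

In applications it suffices to check the sign rule for any list of non-empty
groups in $\cN\setminus\{i\}$ in place of $\cI_i$. Applying the rule at
$c\one+se_J$ then shows that $J\to i$ exactly when $J$ contains a listed group.
So $\cI_i$ consists of the minimal listed groups, and the rule holds for $\cI_i$
too. In particular, \eqref{structure} may include terms for non-minimal groups.

Consider first the network \eqref{five}. A non-empty set $S\subset H$ is a
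controlled siphon with switch $F'$ exactly when $|S\cup F'|\ge3$. Two disjoint
sets of this size do not fit among five agents, and $H$ is a siphon when
$|F|\le2$. Theorem~\ref{thm} therefore gives robust consensus against any two
faulty agents.

Our second example shows that the sign rule cannot be replaced by
cooperativity, the requirement that $f_i$ be non-decreasing in $x_j$ for
$j\ne i$. The network
\begin{align*}
\dot x_1&=x_2-x_1+\max\{x_3-x_1,0\},\\
\dot x_2&=x_1-x_2+\min\{x_3-x_2,0\},\\
\dot x_3&=x_1-x_3
\end{align*}
is Lipschitz and cooperative. Agent $3$ pulls each of the others in one
direction only, so the minimal interactions are $\{2\}\to1$, $\{1\}\to2$ and
$\{1\}\to3$. Let $F=\{3\}$. Then $H=\{1,2\}$ is a siphon and every controlled
siphon contains it, so robust consensuability holds. Now take $x_3(t)=\sin t$.
If $x_1$ and $x_2$ had a common limit $c$, we would have
\[
\dot x_1-\dot x_2=|\sin t-c|+o(1),
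\]
and hence $x_1-x_2\to+\infty$, which is absurd. The Petri Net does not record
one-sided influences, so some assumption tying the equations to the net is
indispensable.

\section{Comparison with ARC-P protocols}

The sign rule can be checked directly for ARC-P, without writing the protocol in
the form \eqref{structure}. Let $n>2q$, and let $\sigma_k(x)$ be the $k$-th
largest entry of $x$. The all-to-all protocol discussed in \cite[Section 6]{am}
is
\[
\dot x_i=\frac1{n-2q}\sum_{k=q+1}^{n-q}\big(\sigma_k(x)-x_i\big).
\]
List all groups of $q+1$ agents other than $i$. If none is above $i$, then
$\sigma_{q+1}(x)\le x_i$ and every term is non-positive. If moreover one is below
$i$, the last term is negative. With the symmetric argument, this is the sign
rule. Controlled siphons are characterized by $|S\cup F'|\ge n-q$, and
$n-q>n/2$, so Theorem~\ref{thm} applies whenever $|F|\le q$.

On a fixed digraph, the protocol of \cite{lzsk1} with unit weights reads
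\[
\dot x_i=\sum_{q<k\le d_i}
\Big(\max\{\overline\sigma_{i,k}-x_i,0\}+\min\{\underline\sigma_{i,k}-x_i,0\}\Big).
\]
Here $\overline\sigma_{i,k}$ and $\underline\sigma_{i,k}$ are the $k$-th largest
and $k$-th smallest values among the $d_i$ in-neighbours of $i$. The right-hand
side is continuous and obeys the sign rule for the groups of $q+1$
in-neighbours. For $U\subset\cN$, let $X(U)$ be the set of agents in $U$ with
more than $q$ in-neighbours outside $U$. The digraph is
\emph{$(q+1,q+1)$-robust} if any two disjoint non-empty sets $U_1,U_2$ satisfy
\[
X(U_1)=U_1,\quad\text{or}\quad X(U_2)=U_2,\quad\text{or}\quad
|X(U_1)|+|X(U_2)|>q.
\]
This implies robust consensuability whenever $|F|\le q$. First, $H$ is a siphon,
because every group has $q+1$ members. Second, if $S_1,S_2\subset H$ were
disjoint controlled siphons with disjoint switches $F_1,F_2$, the sets
$U_k=S_k\cup F_k$ would have $X(U_k)\subset F_k$, and all three alternatives
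would fail. Thus Theorem~\ref{thm} also recovers, for fixed graphs and unit
weights, the sufficiency of the robustness condition of \cite{lzsk1} in
continuous time.

\section{Conclusions}

For continuous networks obeying the sign rule, and for bounded inputs, the
criterion of Angeli and Manfredi follows from two observations. Robust
consensuability prevents the faulty agents from freezing all the highest and all
the lowest healthy agents at the same instant, unless the healthy agents already
agree. And a state at which the extreme agents, taken together, move strictly
inwards for every input cannot be a limit point of a solution. Neither
observation requires set-valued analysis, an invariance principle or an
induction over the agents.

\end{document}
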